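\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\jump}[1]{[\![#1]\!]}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\spn}{span}

\title{\bf Exact online decoupling of the state error\\[0.5ex] in model-following control requires flatness}
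\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Model-following control (MFC) separates tracking from robustness when the error between process and model obeys dynamics that do not depend on the reference.
Feedback linearisation is known to achieve this decoupling.
We prove local converse theorems for smooth control-affine processes at an equilibrium with controllable linearisation.
Our main result allows any coordinates for the full state error that depend on the past of the reference but not on its future.
If the error dynamics are the same, up to static feedback, for all references of some finite order of smoothness, then the process is flat.
Consequently, a process is flat if and only if it can be decoupled after an endogenous dynamic extension.
Under a constant-rank condition, we further show that the linearised closed loop can be made time-invariant across steps of the model input, by controllers of any order, if and only if the process is static feedback linearisable.
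For a single input, an error of dimension $p$ can be decoupled online if and only if there is an output of relative degree $p$.
For a damped powertrain with five states, the largest such dimension is four.
\end{abstract}

\noindent\textbf{\textsf{Keywords:\hspace{0.5em}}}
Model-following control, two-degree-of-freedom control, online tracking, flatness, feedback linearisation, converse theorems

\section{Introduction}
Model-following control (MFC) divides a tracking task between two loops.
The model control loop (MCL) steers a simulated copy of the process, and the process control loop (PCL) keeps the real process close to that copy \cite{Erz68}.
For a linear process, the difference between process and model satisfies an equation in which the reference does not appear.
The PCL can therefore be designed and analysed once, for all references.
This decoupling is the main reason for using the architecture.

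For a nonlinear process the same difference satisfies an equation that changes with the model trajectory.
Tietze, Wulff and Reger \cite{TWR25} recover the decoupling for the external state of a process in Byrnes--Isidori form by applying feedback linearisation.
They use it to obtain arbitrary precision with attenuated peaking in \emph{online} tracking, where the reference is revealed only at run-time.
Two-degree-of-freedom designs for flat systems \cite{FLMR95,FLMR99,NM98} also rest on an equivalence to a linear system.
This raises the question whether linearisation is only a convenient tool.
Could a better choice of the error, perhaps computed by filters from the history of the model, decouple a process that is not equivalent to a linear one?

The literature on symmetry makes this seem plausible.
Invariant errors simplify the tracking of many nonlinear systems \cite{MRR04}, and weaker notions of symmetry are being developed \cite{WLG26}.
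For the group error on a given Lie group, Barrau and Bonnabel \cite{BB17} characterise the systems whose estimation error evolves independently of the state trajectory.
Nonlinear tracking error dynamics of the same form as the process are obtained in \cite{HGBM24} for extended Euler--Poincar\'e systems.
These studies start from a given group, as does the sufficient condition for dynamic feedback linearisation in \cite{CKV24}.
Nonlinear model matching \cite{DI86} and the necessary conditions in \cite{YWM20} concern a vanishing or converging error, rather than the equation that it satisfies.
The closest necessity result known to us is due to Respondek and Tall \cite{RT02}.
They show that an analytic single-input system with controllable linearisation has at most two time-invariant symmetries fixing the equilibrium, unless it is feedback linearisable.
We are not aware of a result that derives flatness from a decoupling requirement with an unspecified error.

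\textbf{Contribution:}
We give such a result for smooth control-affine processes near an equilibrium with controllable linearisation.
For any number of inputs, exact online decoupling of the full state error implies flatness (Theorem~\ref{thm:flat}).
The error dynamics may be nonlinear, no group structure is assumed, and the error may depend on the whole past of the reference.
The online constraint drives the proof.
It yields time-varying symmetries that start at the identity, and these generate a chain of foliations from which we read off a flat output.
As a consequence, flatness is equivalent to decoupling after an endogenous extension (Corollary~\ref{cor:iff}).

Two further theorems admit controller states in the error.
Under a constant-rank condition, decoupling across steps of the model input requires static feedback linearisability, even if only the linearised closed loop is considered and the reference is known in advance (Theorem~\ref{thm:step}).
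For a single input, the same conclusion holds for exact online decoupling with references of any finite order of smoothness.
Moreover, the Byrnes--Isidori form assumed in \cite{TWR25} is then necessary for decoupling a part of the state (Theorem~\ref{thm:siso}).

\textbf{Structure:}
Section~\ref{sec:problem} formalises decoupling, and Section~\ref{sec:flat} relates it to flatness.
Section~\ref{sec:dynamic} treats dynamic controllers and internal dynamics.
Section~\ref{sec:case} applies the results to cruise control.
The proofs of the theorems are collected in the appendix.

\section{Problem Definition}\label{sec:problem}
The process and its model are
\begin{subequations}
\begin{align}
\dot x &= f(x)+g(x)\,(u+\Delta), \label{eq:process}\\
\dot x^\star &= f(x^\star)+g(x^\star)\,u^\star, \label{eq:model}
\end{align}
\end{subequations}
with states in $\R^n$, inputs in $\R^m$ and a matched perturbation $\Delta$.
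Structural properties of the process refer to $\Delta=0$.
All statements are local, and smooth means $C^\infty$.
The following assumption holds throughout.

\begin{assumption}\label{ass:standing}
The maps $f$ and $g=[g_1,\dots,g_m]$ are smooth near the origin, $f(0)=0$, the matrix $B=g(0)$ has rank $m$, and $(A,B)$ is controllable, where $A=\partial_xf(0)$.
\end{assumption}

Let $\cD_k=\spn\{\ad_f^j g_i \mid 0\le j\le k,\ 1\le i\le m\}$ and $\cD_{-1}=0$.
We call the process \emph{regular} if every $\cD_k$ has constant rank near the origin.
For $m=1$ this follows from Assumption~\ref{ass:standing}.
By \cite{JR80,HSM83}, the process is static feedback linearisable at the origin if and only if it is regular and every $\cD_k$ is involutive.

The process is \emph{flat} at the origin if there are smooth maps
\begin{align}\label{eq:flat}
y=h(x,u,\dots,u^{(r)})\in\R^m,
\qquad
(x,u)=(X,U)(y,\dots,y^{(s)}),
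\end{align}
vanishing at zero, that define mutually inverse correspondences between smooth solutions $(x,u)$ and arbitrary smooth curves $y$ \cite{FLMR99}.
Here the signals and finitely many of their derivatives are taken close to zero.

We call a map depending on $t$ \emph{piecewise smooth} if its restrictions to $t<0$ and to $t>0$ extend smoothly to $t=0$.
For an integer $N\ge0$, let $\cM_N$ be the set of model trajectories with $x^\star=0$ and $u^\star=0$ for $t<0$ whose input is piecewise smooth and satisfies $u^\star(t)=O(t^N)$.
Thus $\cM_0$ contains the step responses, while for large $N$ the model leaves its rest position very smoothly.
We identify a reference with the model trajectory that it produces, since the design of the MCL plays no role.

\begin{definition}\label{def:decoupling}
Let $1\le p\le n$.
The process can be \emph{decoupled online in dimension $p$} if there are an integer $N\geq0$, a map $E_0$ and a smooth error system
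\begin{align}\label{eq:error}
\dot e=F(e)+G(e)\,\tilde v,\qquad e\in\R^p,\quad \tilde v\in\R^m,
\end{align}
with the following property.
For every $x^\star\in\cM_N$ there is a continuous, piecewise smooth error $e=E(t,x)$, defined near $(0,0)$, such that:
\begin{enumerate}[label=\textup{(D\arabic*)},leftmargin=*]
\item $E(t,x^\star(t))=0$, and $\partial_xE$ has rank $p$;
\item $E(t,x)=E_0(x)$ for $t\le0$;
\item for $\Delta=0$, some piecewise smooth feedback $u=\alpha(t,x)+\beta(t,x)\,\tilde v$ with invertible $\beta$ makes $e$ satisfy \eqref{eq:error}.
\end{enumerate}
For $p=n$ we say that the process can be \emph{decoupled online}.
\end{definition}

The maps $E$, $\alpha$, $\beta$ and their domains may depend on $x^\star$ in any way, whereas $E_0$, $F$ and $G$ may not.
Condition (D2) is the online constraint: while the model is still at rest, the error cannot anticipate how it will move.
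With the perturbation present, $\tilde v$ in \eqref{eq:error} is replaced by $\tilde v+\beta^{-1}\Delta$, so $\Delta$ remains matched.
The design in \cite{TWR25} is of this type, with $e=\xi-\xi^\star$ for the external state $\xi$ and an integrator chain as error system.

\begin{rem}
Condition \textup{(D3)} expresses the equality of affine spaces
\begin{align}\label{eq:velocities}
\partial_tE+\partial_xE\,\big(f+\im g\big)=F(E)+\im G(E).
\end{align}
Whatever static or dynamic controller is applied, the left-hand side is the set of values taken by $\dot e$ as $\Delta$ ranges over $\R^m$.
Hence this set must be independent of the reference whenever the closed-loop equation for $e$, with $\Delta$ as its input, is independent of the reference.
\end{rem}

Our goal is to determine which processes can be decoupled.

\section{Decoupling and Flatness}\label{sec:flat}
We first state the main result.
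We then show by two examples that the processes which can be decoupled online lie strictly between the static feedback linearisable and the flat ones.

\subsection{Necessity of Flatness}
\begin{thm}\label{thm:flat}
Let Assumption~\ref{ass:standing} hold, and suppose that the process \eqref{eq:process} can be decoupled online in dimension $n$.
Then it is flat at the origin, with a flat output $y=h(x)$ that depends on the state only.
Moreover, $\cD_0$ contains a nonvanishing vector field $c$ with $[c,\cD_0]\subseteq\cD_0$.
\end{thm}
\begin{proof}
See the appendix.
\end{proof}

The proof uses only $m$ references, with inputs $u^\star(t)=t^Nv$ for $t\geq0$, where $v$ runs through a basis of $\R^m$.
For a process that is not flat, decoupling therefore fails already on these $m$ manoeuvres, however small, short and smooth they are.

Flat systems are usually controlled after a dynamic extension.
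An \emph{endogenous extension} is obtained by placing a time-invariant compensator with state $z$ and new input $w\in\R^m$ in front of the process.
We require that the extended process is control-affine and satisfies Assumption~\ref{ass:standing}.
Its solutions near zero must correspond one-to-one to those of the process, with $z$ and $w$ being smooth functions of $x$, $u$ and finitely many derivatives of $u$.

\begin{cor}\label{cor:iff}
Under Assumption~\ref{ass:standing}, the process is flat at the origin if and only if it has an endogenous extension that can be decoupled online.
\end{cor}
\begin{proof}
By Theorem~\ref{thm:flat}, such an extension has a flat output $h(x,z)$.
Expressing $z$ by $x$, $u$ and derivatives of $u$ gives a flat output of the process.

For the converse we use the standard construction from \cite{FLMR99}.
Put $Y=(y,\dots,y^{(s)})$ in \eqref{eq:flat}.
The solutions with $u\equiv0$ provide a smooth right inverse of $Y\mapsto X(Y)$, so we can complete $x=X(Y)$ to coordinates $(x,z)$ on the $Y$-space.
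With $u=U(Y)$, the integrator chains $y^{(s+1)}=w$ written in these coordinates form an endogenous extension.
It is decoupled online by $e=Y-Y^\star$.
\end{proof}

Flatness can thus be stated as a design specification in which neither a flat output nor a linear system is mentioned.
In the corollary, the perturbations that remain matched are those entering with the input $w$ of the extension.

\subsection{Comparison with Static Feedback Linearisation}
A static feedback linearisable process is decoupled online by the difference of its linearising coordinates.
The converse is false.
Consider
\begin{align}\label{eq:example}
\dot x_1=x_2,\quad \dot x_2=u_1,\quad \dot x_3=x_4+x_2^2,\quad \dot x_4=x_5,\quad \dot x_5=u_2 .
\end{align}
This process is regular, but $\cD_1=\spn\{\partial_2,\partial_4,\partial_5,\partial_1+2x_2\partial_3\}$ is not involutive.
With $\tilde x=x-x^\star$ and $\tilde u=u-u^\star$, let $e_1=\tilde x_1$, $e_2=\tilde x_2$, $\tilde v_1=\tilde u_1$ and
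\begin{align*}
e_3&=\tilde x_3-2x_2^\star e_1, &
e_5&=\tilde x_5-2\dot u_1^\star e_1-2u_1^\star e_2,\\
e_4&=\tilde x_4-2u_1^\star e_1, &
\tilde v_2&=\tilde u_2-2\ddot u_1^\star e_1-4\dot u_1^\star e_2-2u_1^\star\tilde u_1 .
\end{align*}
Differentiation shows that $(e,\tilde v)$ satisfies the equations \eqref{eq:example} again.
The error is continuous for $x^\star\in\cM_2$, so the process is decoupled online.

The extension in Corollary~\ref{cor:iff} cannot be omitted either.
The unicycle, seen from a frame that moves at unit speed, is given by
\begin{align*}
\dot x_1=(1+u_1)\cos x_3-1,\qquad \dot x_2=(1+u_1)\sin x_3,\qquad \dot x_3=u_2 .
\end{align*}
It is flat at the origin with $y=(x_1,x_2)$.
Since $[g_1,g_2]\notin\cD_0$, there is no vector field $c$ as in Theorem~\ref{thm:flat}.
Hence its three states cannot be decoupled online without an extension.

\section{Dynamic Controllers and Internal Dynamics}\label{sec:dynamic}
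The compensator in Corollary~\ref{cor:iff} is the same for all references.
We now admit an arbitrary \emph{process controller}
\begin{align}\label{eq:controller}
\dot z=\psi(t,x,z),\qquad u=\mu(t,x,z),\qquad z\in\R^q,\quad q\ge0,
\end{align}
and let the error involve its state.
The maps $\psi$ and $\mu$ are piecewise smooth and may be chosen anew for every model trajectory.
We only require that, for $\Delta=0$, the closed loop has a solution $(x^\star,z^\star)$ along which $u=u^\star$.

\subsection{Steps of the Model Input}
A set-point change typically causes a step of $u^\star$.
For such references even a much weaker form of decoupling is restrictive.
Let $\dot\chi=A_\mathrm{cl}(t)\chi+B_\mathrm{cl}(t)\Delta$ be the linearisation of \eqref{eq:process}, \eqref{eq:controller} along $(x^\star,z^\star)$.
We say that the controller \emph{decouples to first order along $x^\star$} if, near $t=0$, the variable $e=T(t)\chi$ satisfies
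\begin{align}\label{eq:lti}
\dot e=\hat A\,e+\hat B\,S(t)\,\Delta
\end{align}
for constant matrices $\hat A$, $\hat B$ and continuous, piecewise smooth, invertible matrices $T(t)$, $S(t)$.
Continuity of $T$ is needed for \eqref{eq:lti} to hold across the step.

\begin{thm}\label{thm:step}
For a regular process satisfying Assumption~\ref{ass:standing}, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The process is static feedback linearisable at the origin.
\item For every model trajectory with $x^\star(0)$ near the origin whose input steps at $t=0$ between two small constant values, some controller \eqref{eq:controller} decouples to first order along $x^\star$.
\end{enumerate}
\end{thm}
\begin{proof}
See the appendix.
\end{proof}

In (ii), the order of the controller and the pair $(\hat A,\hat B)$ may change with the trajectory, and no causality is required.
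Gain scheduling, disturbance observers and preview of the reference therefore do not enlarge the class.
Process \eqref{eq:example} shows that, with several inputs, the smoothness of the reference matters.
It can be decoupled exactly for $N=2$, but it cannot be decoupled even to first order for all steps.

\subsection{Single-Input Processes}
For a single input, smoothing the reference does not help.
We can also characterise partial decoupling, where $n-p$ states are left to internal dynamics.

\begin{thm}\label{thm:siso}
Let Assumption~\ref{ass:standing} hold with $m=1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The process can be decoupled online in dimension $p$ if and only if some smooth output $h(x)$ has relative degree $p$ at the origin.
In that case, every error system \eqref{eq:error} satisfying Definition~\ref{def:decoupling} is locally static feedback equivalent to a chain of $p$ integrators.
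\item Fix $q\geq0$.
Suppose that controllers \eqref{eq:controller} can be chosen, one for each $x^\star\in\cM_N$ and with $z^\star=0$ for $t\le0$, such that the closed loops satisfy Definition~\ref{def:decoupling} with state $(x,z)$, input $\Delta$ and $p=n+q$.
Then the process is static feedback linearisable at the origin.
\end{enumerate}
\end{thm}
\begin{proof}
See the appendix.
\end{proof}

An output of relative degree $p$ gives a Byrnes--Isidori form with $p$ external states \cite{Isi95}.
By (a), both this form and the integrator chain in the PCL of \cite{TWR25} are forced by the decoupling requirement.
The largest dimension that can be decoupled is that of the largest feedback linearisable subsystem, which is computed in \cite{Mar86}.
Stability of the internal dynamics remains a separate condition.

\begin{rem}
Exact decoupling in Theorem~\ref{thm:siso} cannot be replaced by first-order decoupling along smooth references.
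Along a smooth trajectory that is close to rest together with its derivatives, the linearised single-input process can always be transformed into an integrator chain \cite{Sil66,AMP95}.
This transformation may depend on $u^\star$ and its derivatives, so it need not be continuous at a step.
\end{rem}

\section{Case Study: Powertrain}\label{sec:case}
The cruise control in \cite{TWR25} decouples the crankshaft speed and its derivative, which are two of five states.
We determine how far this can be improved.

\subsection{Model}
With the motor torque $T_\mathrm{m}$, the twist angle $\phi$, the crankshaft and wheel speeds $\omega_\mathrm{c}$ and $\omega$, and the vehicle speed $v$, the model in \cite{TWR25} is
\begin{gather*}
\tau_\mathrm{m}\dot T_\mathrm{m}=u-T_\mathrm{m},\qquad
J_\mathrm{c}\dot\omega_\mathrm{c}=T_\mathrm{m}-2\,i_\mathrm{G}^{-1}T_\mathrm{r}-c_\mathrm{F}\,\omega_\mathrm{c},\qquad
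\dot\phi=i_\mathrm{G}^{-1}\omega_\mathrm{c}-\omega,\\
J_\mathrm{r}\dot\omega=2T_\mathrm{r}-r_\mathrm{r}F_\mathrm{xr}(\omega,v),\qquad
m_\mathrm{v}\dot v=F_\mathrm{xr}(\omega,v)-F_\mathrm{w}(v).
\end{gather*}
Here $T_\mathrm{r}=k_\mathrm{c}\phi+d_\mathrm{c}\dot\phi$ is the shaft torque, $F_\mathrm{w}$ is the aerodynamic drag, and all parameters are positive.
For constant road friction, the tyre force $F_\mathrm{xr}$ given by Pacejka's formula with smoothed slip is bounded and real analytic.

We consider a cruising equilibrium with $v>0$ and controllable linearisation.
By the Hautus test, controllability means that $\partial_\omega F_\mathrm{xr}\ne0$ and that $-k_\mathrm{c}/d_\mathrm{c}$ is not an eigenvalue of the Jacobian of $\big(-r_\mathrm{r}F_\mathrm{xr}/J_\mathrm{r},\,(F_\mathrm{xr}-F_\mathrm{w})/m_\mathrm{v}\big)$ with respect to $(\omega,v)$.

\subsection{Largest Decoupled Error}
\textbf{Four states:}
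Put $\sigma=2d_\mathrm{c}/J_\mathrm{r}$.
The input first appears in the fourth derivative of $v$, with the coefficient $\sigma\,\partial_\omega F_\mathrm{xr}/(m_\mathrm{v}i_\mathrm{G}J_\mathrm{c}\tau_\mathrm{m})\neq0$.
For the nominal model, the vehicle speed and its first three derivatives can thus be decoupled online.
Uncertainty in the tyre force is, however, not matched for this output.

\textbf{Five states:}
We have $\cD_1=\spn\{\partial_{T_\mathrm{m}},\partial_{\omega_\mathrm{c}}\}$, $\cD_2=\cD_1+\spn\{X_1\}$ and $\cD_3=\cD_2+\spn\{X_2\}$, where
\begin{align*}
X_1=\partial_\phi+\sigma\,\partial_\omega,\qquad
X_2=\frac{2k_\mathrm{c}-r_\mathrm{r}\sigma\,\partial_\omega F_\mathrm{xr}}{J_\mathrm{r}}\,\partial_\omega+\frac{\sigma\,\partial_\omega F_\mathrm{xr}}{m_\mathrm{v}}\,\partial_v .
\end{align*}
In the coordinates $(\phi,\omega,v)$ we obtain
\begin{align*}
\det\big(X_1,X_2,[X_1,X_2]\big)=\frac{2k_\mathrm{c}\,\sigma^2}{J_\mathrm{r}\,m_\mathrm{v}}\;\partial_\omega^2F_\mathrm{xr}.
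\end{align*}
As a function of $\omega$, the tyre force is analytic, bounded and not constant.
Its second derivative is therefore nonzero at points arbitrarily close to the equilibrium, and $\cD_3$ is not involutive.
By Theorem~\ref{thm:siso}, no controller of any order decouples all five states online, whatever the value of $N$.
By Theorem~\ref{thm:step}, first-order decoupling fails for some step.
The obstruction is caused jointly by the shaft damping and the curvature of the tyre characteristic.

\section{Conclusion}
Near an equilibrium with controllable linearisation, exact online decoupling of the full state error implies flatness, and it is equivalent to flatness once endogenous extensions are admitted.
For regular processes subject to steps, and for single-input processes, decoupling of the full state requires static feedback linearisability, whatever the order of the controller.
Outside these classes, the error dynamics necessarily retain some dependence on the reference.
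Two cases with references smoother than steps are not settled here.
One is exact decoupling with preview.
The other concerns multi-input processes whose error omits process states or contains states of a reference-dependent controller.

\section*{Appendix}

\textbf{Proof of Theorem~\ref{thm:flat}:}
We i) construct symmetries from the error maps, ii) show that they generate all directions, iii) obtain a chain of foliations, and iv) construct the flat output.
Step ii) uses a formal version of Nagano's orbit argument \cite{Nag66}.
Step iii) uses the classical relation between ideals of transitive Lie algebras and invariant foliations, cf.\ \cite{Gui68}.
Step iv) is a reduction in the spirit of \cite{SS07}.
We give all three in full.

Write $\cD=\cD_0$, and consider the distribution $\cV=\spn\{\partial_t+f\}+\cD$ on the half-space $t\ge0$.
A smooth vector field $W(t,x)$ without $\partial_t$-component preserves $\cV$ if and only if
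\begin{align}\label{eq:symmetry}
[W,\cD]\subseteq\cD
\qquad\text{and}\qquad
\partial_tW+[f,W]\in\cD .
\end{align}
Let $\cS_x$ be the real Lie algebra of germs of such fields at $(0,x)$.
It is closed under $W\mapsto\partial_tW$, because $f$ and $\cD$ do not depend on time.
Define
\begin{align*}
\cI_{1,x}=\{W\in\cS_x\mid W(0,\cdot)\in\cD\text{ near }x\},
\qquad
\cI_{j+1,x}=\cI_{j,x}+\partial_t\,\cI_{j,x}.
\end{align*}
By the first condition in \eqref{eq:symmetry}, $\cI_{1,x}$ is an ideal of $\cS_x$.
The identity $[Z,\partial_tW]=\partial_t[Z,W]-[\partial_tZ,W]$ shows inductively that every $\cI_{j,x}$ is an ideal.
Put
\begin{align*}
\cG_0=0,\qquad
\cG_j(x)=\{W(0,x)\mid W\in\cI_{j,x}\},\qquad
\cH_j=\cG_j+\cD .
\end{align*}

\noindent
i) Symmetries:
Fix $v\in\R^m$, and let $x^\star\in\cM_N$ have the input $t^Nv$ for $t\geq0$.
Then
\begin{align}\label{eq:leading}
x^\star(t)=\frac{t^{N+1}}{N+1}\,Bv+O(t^{N+2}).
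\end{align}
By \eqref{eq:velocities}, the local diffeomorphism $(t,x)\mapsto(t,E(t,x))$ maps $\cV$ onto $\spn\{\partial_t+F\}+\im G$.
So does $(t,x)\mapsto(t,E_0(x))$, because \eqref{eq:velocities} for $t<0$ is a time-independent identity for $E_0$.
Let $\Phi_t=E(t,\cdot)^{-1}\circ E_0$.
Then $(t,x)\mapsto(t,\Phi_t(x))$ preserves $\cV$.
Moreover, $\Phi_0=\mathrm{id}$ by (D2), and $\Phi_t(0)=x^\star(t)$ by (D1).

This map sends $\partial_t$ to $\partial_t+W$, where $W(t,\cdot)=(\partial_t\Phi_t)\circ\Phi_t^{-1}$.
Since $\partial_t$ preserves $\cV$, we have $W\in\cS_0$.
At $t=0$ the map sends $\partial_t+f$ to $\partial_t+f+W$, which must belong to $\cV$.
Hence
\begin{align}\label{eq:generator}
W\in\cI_{1,0},\qquad \dot x^\star(t)=W(t,x^\star(t)).
\end{align}

\noindent
ii) Transitivity:
The germs $W(0,\cdot)$ with $W\in\bigcup_j\cI_{j,0}$ form a Lie algebra $\mathfrak g$.
Its values at the origin form the space $\cG=\bigcup_j\cG_j(0)$.
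Choose $Y_1,\dots,Y_r\in\mathfrak g$ whose values are a basis of $\cG$.
The map
\begin{align*}
\iota(s)=\exp(s_1Y_1)\circ\dots\circ\exp(s_rY_r)(0)
\end{align*}
parametrises a submanifold whose tangent space at the origin is $\cG$.
Let $h$ be any smooth function that vanishes on this submanifold.

We claim that $(Z_1\cdots Z_kh)(0)=0$ for all $k\geq0$ and all $Z_i\in\mathfrak g$.
The case $k=0$ is clear, and we use induction.
Exchanging two adjacent factors changes the expression by one with $k-1$ factors, so their order is irrelevant.
By multilinearity we may assume that each factor is one of the $Y_i$ or vanishes at the origin.
If a factor vanishes at the origin, moving it to the left gives zero.
Otherwise we arrange the expression as $(Y_r^{a_r}\cdots Y_1^{a_1}h)(0)$.
This is a partial derivative of $h\circ\iota\equiv0$, which proves the claim.

By \eqref{eq:generator}, the $k$-th right derivative of $h(x^\star(t))$ at $t=0$ equals $((\partial_t+W)^kh)(0,0)$.
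It is a sum of expressions as in the claim, with factors $\partial_t^iW(0,\cdot)\in\mathfrak g$.
All these derivatives thus vanish, and \eqref{eq:leading} gives $\dd h(0)Bv=0$.
Since $h$ and $v$ were arbitrary, $\im B\subseteq\cG$.

For any $W\in\cI_{j,0}$, the second condition in \eqref{eq:symmetry} at $(0,0)$ reads $\partial_tW(0,0)-A\,W(0,0)\in\im B$.
Hence $A\cG\subseteq\cG$, and controllability gives $\cG=\R^n$.
So $\cG_J(0)=\R^n$ for some $J$.

\noindent
iii) Foliations:
By ii), there are $n$ elements of $\cS_0$ whose values at $(0,0)$ are independent.
Composing their flows gives, for each $x$ near the origin, a local diffeomorphism $\Psi$ that preserves $t$ and $\cV$ and maps $(0,0)$ to $(0,x)$.
It also preserves $\cD=\cV\cap\ker\dd t$.
Thus $\Psi_*\cS_0=\cS_x$ and $\Psi_*\cI_{1,0}=\cI_{1,x}$.
Furthermore, $\Psi_*\partial_t=\partial_t+Z$ with $Z\in\cS_x$, so that
\begin{align*}
\Psi_*(\partial_tW)=\partial_t(\Psi_*W)+[Z,\Psi_*W].
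\end{align*}
As the $\cI_{j,x}$ are ideals, induction gives $\Psi_*\cI_{j,0}=\cI_{j,x}$ for all $j$.
Consequently, $\cG_j$ and $\cH_j$ have constant rank near the origin.

A representative of a germ in $\cI_{j,x}$ belongs to $\cI_{j,x'}$ for all $x'$ near $x$.
Therefore $\cG_j$ has local frames consisting of fields $W(0,\cdot)$ with $W\in\cI_{j,x}$.
It follows that $\cG_j$ is smooth and involutive.
Applying \eqref{eq:symmetry} at $t=0$, we obtain
\begin{align}\label{eq:structure}
[\cG_j,\cH_j]\subseteq\cH_j,
\qquad
\cH_{j+1}=\cH_j+[f,\cG_j]
\qquad\text{for all }j\ge0 .
\end{align}
In particular, $\cH_1=\cH_0=\cD$.
If $j$ is the first index with $\cG_j\neq0$, then $\cH_j=\cD$ by \eqref{eq:structure}.
Any nonvanishing section $c$ of this $\cG_j$ has the property stated in the theorem.

\noindent
iv) Flat output:
The Frobenius theorem gives coordinates $(x^1,\dots,x^J)$ centred at the origin such that $\cG_j=\spn\{\partial_{x^1},\dots,\partial_{x^j}\}$.
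Some of the blocks $x^j$ may be empty.
By \eqref{eq:structure}, we have $[\cG_j,\cH_{j+1}]\subseteq\cH_{j+1}$ and $[\cG_j,f]\subseteq\cH_{j+1}$.
Hence the affine space $f(x)+\cH_{j+1}(x)$ does not depend on $x^1,\dots,x^j$.
Its projection is the set of admissible velocities of a control-affine system $\Sigma_j$ with state $(x^{j+1},\dots,x^J)$.
We parametrise this set by independent inputs, which determines $\Sigma_j$ up to invertible static feedback.
The system $\Sigma_0$ is the process, and $\Sigma_J$ has neither states nor inputs.

Fix $1\le j\le J$, and write $w=x^j$ and $z=(x^{j+1},\dots,x^J)$.
Both $\cH_j/\cG_j$ and $\cH_{j+1}/\cG_j$ depend on $z$ only.
Choose a frame $K(z)$ of the former, and complete it by $L(z)$ to a frame of the latter.
Let $\bar f(z)$ be the $z$-component of $f$ at $x^1=\dots=x^j=0$.
Then
\begin{align*}
\Sigma_j:&\quad \dot z=\bar f(z)+L(z)\,a+K(z)\,b,\\
\Sigma_{j-1}:&\quad \dot z=\bar f(z)+L(z)\,\rho(w,z)+K(z)\,b,\qquad \dot w\text{ arbitrary},
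\end{align*}
where $a$ and $b$ are inputs and $\rho$ is smooth with $\rho(0,z)=0$.
Since $[f,\cG_{j-1}]\subseteq\cH_j$, the second identity in \eqref{eq:structure} says that $\partial_w\rho$ has full row rank.
We can thus complete $(\rho,z)$ to coordinates $(\rho,\zeta,z)$ centred at the origin.
After static feedback, $\Sigma_{j-1}$ reads
\begin{align*}
\dot z=\bar f(z)+L(z)\,\rho+K(z)\,b,\qquad \dot\rho=b',\qquad \dot\zeta=b''.
\end{align*}
This is $\Sigma_j$ with integrators in front of the input $a$, together with independent integrators $\zeta$.
If $h(z)$ is a flat output of $\Sigma_j$ at the origin, then $z$, $\rho=a$ and $b$ are smooth functions of this output and its derivatives, and so is $b'$.
Hence $(h(z),\zeta)$ is a flat output of $\Sigma_{j-1}$ at the origin.
Descending from $j=J$ to $j=1$ gives a flat output of the process that depends on $x$ only. \qed

\bigskip
Theorems~\ref{thm:step} and~\ref{thm:siso} share a lemma.
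We write $\jump{\cdot}$ for the jump at $t=0$.
A \emph{corner} of $\dot x=f(x)+g(x)u$ at a point $x$, with jump $v\in\R^m$, consists of the following data near $t=0$:
\begin{itemize}
\item an integer $r\ge0$ and a piecewise smooth input $u$ whose derivatives of order less than $r$ are continuous and which satisfies $\jump{u^{(r)}}=v$;
\item the corresponding solution $\gamma$ with $\gamma(0)=x$;
\item smooth matrices $\hat A(t)$, $\hat B(t)$ and a piecewise smooth matrix $\Pi(t)$ of class $C^r$ such that
\begin{align}\label{eq:corner}
\dot\Pi+\Pi\hat A=A_\gamma\Pi+g(\gamma)K,
\qquad
\Pi\hat B=g(\gamma)\,\Gamma .
\end{align}
\end{itemize}
Here $A_\gamma=\partial_x(f+gu)$ along $\gamma$, the matrix $K(t)$ is piecewise smooth, and $\Gamma(t)$ is invertible.

\begin{lem}\label{lem:corner}
Let $g$ have rank $m$ and let all $\cD_k$ have constant rank on an open set.
If at every point of this set the jumps of the corners span $\R^m$, then all $\cD_k$ are involutive there.
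\end{lem}
\begin{proof}
We argue locally and by induction on $k\geq0$.
Suppose that $\cD_{-1},\dots,\cD_{k-1}$ are involutive, and choose a submersion $\varphi$ with connected fibres and $\ker\dd\varphi=\cD_{k-1}$.
By the Leibniz rule,
\begin{align*}
L_gL_f^j\varphi=0\quad\text{for }j<k,
\qquad
M\coloneqq L_gL_f^k\varphi=(-1)^k\,\dd\varphi\,\ad_f^kg .
\end{align*}
Thus $\im M=\dd\varphi\,\cD_k$, and $M$ has constant rank.

\noindent
i) Jump relation:
Fix a corner at $x$.
Put $\nabla R=\dot R+R\hat A$ and $Q=\dd\varphi(\gamma)\,\Pi$.
For a smooth function $h$ and $t\ne0$, equation \eqref{eq:corner} gives
\begin{align}\label{eq:nabla}
\nabla\big(\dd h\,\Pi\big)=\Big(\dd L_fh+\sum_iu_i\,\dd L_{g_i}h\Big)\Pi+(L_gh)\,K
\end{align}
along $\gamma$.
Hence $\nabla^jQ=\dd L_f^j\varphi\,\Pi$ for $j\le k$.
These matrices are of class $C^r$, because $\gamma$ and $\Pi$ are.
Descending induction in $\frac{\dd}{\dd t}\nabla^jQ=\nabla^{j+1}Q-(\nabla^jQ)\hat A$ shows that $Q$ is of class $C^{r+k}$.
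Let $\Lambda=\jump{Q^{(r+k+1)}}$.

Let $\theta$ be a smooth row vector with $\theta M=0$ near $x$.
Apply \eqref{eq:nabla} to $h=L_f^k\varphi$ and multiply by $\theta(\gamma)$, which removes the term with $K$.
Now take the jump of the $r$-th derivative.
Since $\nabla^{k+1}Q-Q^{(k+1)}$ is of class $C^r$, we obtain
\begin{align}\label{eq:jump}
\theta\,\Lambda=\theta\,\dd(Mv)\,\Pi(0)\qquad\text{at }x .
\end{align}

Define smooth matrices by $V_0=\hat B$ and $V_{j+1}=\hat AV_j-\dot V_j$.
They satisfy $RV_{j+1}=(\nabla R)V_j-\frac{\dd}{\dd t}(RV_j)$.
By \eqref{eq:corner}, $(\nabla^jQ)V_0$ is zero for $j<k$ and equals $M\Gamma$ for $j=k$.
Consequently,
\begin{align}\label{eq:QV}
QV_j\equiv0\quad\text{for }j<k,
\qquad
QV_k=M(\gamma)\,\Gamma .
\end{align}
The last identity means that $\Pi V_k\equiv(-1)^k(\ad_f^kg)\,\Gamma$ modulo $\cD_{k-1}$.
Its counterparts at the earlier stages of the induction show that the columns of $\Pi V_0,\dots,\Pi V_{k-1}$ span $\cD_{k-1}$.

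\noindent
ii) Projection:
By \eqref{eq:QV}, we have $\Lambda V_j(0)=0$ for $j<k$.
Hence \eqref{eq:jump} gives $\theta\,\dd(Mv)\,w=0$ for all $w\in\cD_{k-1}(x)$.
This holds at every $x$ and, by linearity, for every $v$.
Along any curve in a fibre of $\varphi$, the derivative of each column of $M$ therefore lies in $\im M$.
As $M$ has constant rank, $\im M$ is constant along the curve.
Thus $\im M(x)=\mathcal E(\varphi(x))$ for a smooth distribution $\mathcal E$, and $\cD_k=(\dd\varphi)^{-1}\mathcal E$.

\noindent
iii) Involutivity:
Let $\vartheta$ be a one-form that annihilates $\mathcal E$, and take $\theta=\vartheta\circ\varphi$.
For $a\in\R^m$ put $\rho=Q(0)V_k(0)a=M(x)\Gamma(0)a$.
Differentiating $\theta Mv\equiv0$ in the direction $\Pi(0)V_k(0)a$ and using \eqref{eq:jump}, we find
\begin{align*}
\theta\Lambda V_k(0)a=-(\partial_\rho\vartheta)\,Mv ,
\end{align*}
where $\partial_\rho$ denotes the directional derivative.
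The curve $y=\varphi(\gamma)$ satisfies $y^{(j)}=L_f^j\varphi(\gamma)$ for $j\le k$.
It is therefore of class $C^{r+k}$, with $\jump{y^{(r+k+1)}}=Mv$.
By \eqref{eq:QV}, $\vartheta(y)\,QV_ka\equiv0$.
The jump of the derivative of order $r+k+1$ of this identity is
\begin{align*}
(\partial_{Mv}\vartheta)\,\rho+\theta\Lambda V_k(0)a=0 .
\end{align*}
The last two displays give $\dd\vartheta(Mv,\rho)=0$.
For each corner, $\rho$ ranges over $\mathcal E$ as $a$ varies, and the vectors $Mv$ of all corners span $\mathcal E$.
So $\dd\vartheta$ vanishes on $\mathcal E$.
Hence $\mathcal E$ and $\cD_k$ are involutive.
\end{proof}

\noindent
\textbf{Proof of Theorem~\ref{thm:step}:}
Suppose that (i) holds.
In linearising coordinates $\xi(x)$ the process reads $\dot\xi=A_\mathrm{c}\xi+B_\mathrm{c}\big(a(x)+b(x)(u+\Delta)\big)$ with invertible $b$.
For any gain $K_\mathrm{c}$, the controller
\begin{align*}
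u=b(x)^{-1}\big(a(x^\star)+b(x^\star)u^\star-a(x)-K_\mathrm{c}(\xi(x)-\xi(x^\star))\big)
\end{align*}
yields \eqref{eq:lti} with $T=\partial_x\xi(x^\star)$, $S=b(x^\star)$, $\hat A=A_\mathrm{c}-B_\mathrm{c}K_\mathrm{c}$ and $\hat B=B_\mathrm{c}$.

Conversely, suppose that (ii) holds, and put $\Pi=[\,I\ \ 0\,]\,T^{-1}$.
The first $n$ rows of the linearised closed loop give \eqref{eq:corner} with $\gamma=x^\star$, $K=(\partial_{(x,z)}\mu)\,T^{-1}$ and $\Gamma=S^{-1}$.
Every small vector is thus the jump of a corner with $r=0$, at every point near the origin.
By Lemma~\ref{lem:corner} all $\cD_k$ are involutive, which gives (i). \qed

\bigskip
\noindent
\textbf{Proof of Theorem~\ref{thm:siso}:}
We i) prove a statement about time-varying maps between two systems, and then apply it to obtain ii) part (a) and iii) part (b).

\noindent
i) Maps between systems:
Consider two smooth single-input systems, a source $\dot s=a(s)+b(s)w$ and a target $\dot x=f(x)+g(x)u$, where the target satisfies Assumption~\ref{ass:standing}.
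Let $P(t,s)$ be continuous and piecewise smooth near $(0,0)$.
For $t\le0$, let it equal a submersion $P_0(s)$ with $P_0(0)=0$.
Assume that
\begin{align}\label{eq:morphism}
\partial_tP+\partial_sP\,(a+\im b)=f(P)+\im g(P),
\end{align}
and that $Y_j(s)\coloneqq\partial_t^jP(0^+,s)$ is nonzero at $s=0$ for some $j\ge1$.
We claim that the target is static feedback linearisable at the origin.

Work in a neighbourhood of $s=0$ on which this $Y_j$ does not vanish.
Given a nonempty open subset, let $\nu\geq1$ be the first index for which $Y_\nu$ is not identically zero on it.
Shrink the subset to a nonempty open set $\mathcal O$ on which $Y_\nu$ has no zeros.
For $s\in\mathcal O$, the map $P$ is then of class $C^{\nu-1}$ across $t=0$, and so is $\partial_sP$.

By \eqref{eq:morphism}, there are piecewise smooth scalar functions $\kappa$ and $\Gamma\neq0$ with
\begin{align}\label{eq:kappa}
\partial_tP+\partial_sP\,a=f(P)+g(P)\,\kappa,
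\qquad
\partial_sP\,b=g(P)\,\Gamma .
\end{align}
Let $s(t)$ solve $\dot s=a(s)$ with $s(0)\in\mathcal O$.
Then $\gamma(t)=P(t,s(t))$ solves the target with the input $u(t)=\kappa(t,s(t))$.
The curve $\gamma$ is of class $C^{\nu-1}$, and $\jump{\gamma^{(\nu)}}=Y_\nu(s(0))$.
From $g(\gamma)u=\dot\gamma-f(\gamma)$ we see that the derivatives of $u$ of order less than $\nu-1$ are continuous, and that $\jump{u^{(\nu-1)}}\ne0$.

Differentiating the first identity in \eqref{eq:kappa} with respect to $s$, and keeping the second, gives \eqref{eq:corner} with
\begin{align*}
\Pi=\partial_sP,\qquad \hat A=\partial_sa,\qquad \hat B=b,\qquad K=\partial_s\kappa,
\end{align*}
all evaluated along $s(t)$.
We have thus found a corner with $r=\nu-1$ and nonzero jump at every point of the open set $P_0(\mathcal O)$.
By Lemma~\ref{lem:corner}, all $\cD_k$ are involutive there.
The union of the sets $\mathcal O$ is dense near $s=0$.
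Since $P_0$ is continuous and open, the union of their images is dense near $x=0$.
The $\cD_k$ have constant rank, so involutivity extends by continuity.
This proves the claim.

\noindent
ii) Part (a):
If $h$ has relative degree $p$, then $\xi=(h,L_fh,\dots,L_f^{p-1}h)$ is a submersion \cite{Isi95}.
The error $E=\xi(x)-\xi(x^\star(t))$ with input-output linearisation satisfies Definition~\ref{def:decoupling} with $N=0$.

Conversely, let Definition~\ref{def:decoupling} hold.
Condition (D3) at a fixed time $t<0$ gives smooth scalar functions $\kappa_0$ and $\Gamma_0\neq0$ with
\begin{align}\label{eq:rest}
\partial_xE_0\,f=F(E_0)+G(E_0)\,\kappa_0,
\qquad
\partial_xE_0\,g=G(E_0)\,\Gamma_0 .
\end{align}
After a constant shift of $\tilde v$ we have $\kappa_0(0)=0$, and hence $F(0)=0$.
The surjective matrix $C=\partial_xE_0(0)$ satisfies
\begin{align*}
CA=\partial_eF(0)\,C+G(0)\,\partial_x\kappa_0(0),
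\qquad
CB=G(0)\,\Gamma_0(0).
\end{align*}
The preimage under $C$ of the reachable subspace of $(\partial_eF(0),G(0))$ is therefore $A$-invariant and contains $\im B$, so it is all of $\R^n$.
Thus the error system satisfies Assumption~\ref{ass:standing}, and $CB\neq0$.

For the reference \eqref{eq:leading} with $v=1$, condition (D1) yields
\begin{align*}
E(t,0)=-\frac{t^{N+1}}{N+1}\,CB+O(t^{N+2})\qquad\text{for }t\geq0 .
\end{align*}
So i) applies to $P=E$, with the process as source and the error system as target.
The error system is therefore static feedback linearisable, and it has an output $\lambda(e)$ of relative degree $p$.
Put $h=\lambda\circ E_0$.
By \eqref{eq:rest} and induction,
\begin{align*}
L_f^jh=(L_F^j\lambda)\circ E_0,
\qquad
L_gL_f^jh=\Gamma_0\cdot(L_GL_F^j\lambda)\circ E_0
\qquad\text{for }j<p .
\end{align*}
Hence $h$ has relative degree $p$.

\noindent
iii) Part (b):
For the same reference, let $P(t,e)$ be the $x$-component of the inverse of $(x,z)\mapsto E(t,x,z)$.
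As $\Delta$ varies, $\dot x$ ranges over $f(x)+\im g(x)$, whatever the controller.
Condition (D3) for the closed loop therefore gives \eqref{eq:morphism}, now with the error system as source and the process as target.
By (D1) and (D2), $P$ equals a fixed submersion for $t\le0$, and $P(t,0)=x^\star(t)$.
By \eqref{eq:leading}, $Y_{N+1}(0)\ne0$.
Step i) shows that the process is static feedback linearisable. \qed

\begin{thebibliography}{99}
\small

\bibitem{AMP95} E.~Aranda-Bricaire, C.~H. Moog and J.-B. Pomet. A linear algebraic framework for dynamic feedback linearization. \emph{IEEE Trans. Automat. Control}, 40:127--132, 1995.

\bibitem{BB17} A.~Barrau and S.~Bonnabel. The invariant extended Kalman filter as a stable observer. \emph{IEEE Trans. Automat. Control}, 62:1797--1812, 2017.

\bibitem{CKV24} J.~N. Clelland, T.~J. Klotz and P.~J. Vassiliou. Dynamic feedback linearization of control systems with symmetry. \emph{SIGMA}, 20:058, 2024.

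\bibitem{DI86} M.~D. Di Benedetto and A.~Isidori. The matching of nonlinear models via dynamic state feedback. \emph{SIAM J. Control Optim.}, 24:1063--1075, 1986.

\bibitem{Erz68} H.~Erzberger. Analysis and design of model following control systems by state space techniques. In \emph{Proc. Joint Automatic Control Conference}, 1968.

\bibitem{FLMR95} M.~Fliess, J.~L\'evine, P.~Martin and P.~Rouchon. Flatness and defect of non-linear systems: introductory theory and examples. \emph{Int. J. Control}, 61:1327--1361, 1995.

\bibitem{FLMR99} M.~Fliess, J.~L\'evine, P.~Martin and P.~Rouchon. A Lie--B\"acklund approach to equivalence and flatness of nonlinear systems. \emph{IEEE Trans. Automat. Control}, 44:922--937, 1999.

\bibitem{Gui68} V.~Guillemin. A Jordan--H\"older decomposition for a certain class of infinite dimensional Lie algebras. \emph{J. Differential Geom.}, 2:313--345, 1968.

\bibitem{HGBM24} M.~Hampsey, P.~van Goor, R.~Banavar and R.~Mahony. Exploiting equivariance in the design of tracking controllers for Euler--Poincar\'e systems on matrix Lie groups. arXiv:2401.16725, 2024.

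\bibitem{HSM83} L.~R. Hunt, R.~Su and G.~Meyer. Design for multi-input nonlinear systems. In \emph{Differential Geometric Control Theory}. Birkh\"auser, 1983.

\bibitem{Isi95} A.~Isidori. \emph{Nonlinear Control Systems}. Springer, third edition, 1995.

\bibitem{JR80} B.~Jakubczyk and W.~Respondek. On linearization of control systems. \emph{Bull. Acad. Polon. Sci. S\'er. Sci. Math.}, 28:517--522, 1980.

\bibitem{Mar86} R.~Marino. On the largest feedback linearizable subsystem. \emph{Systems Control Lett.}, 6:345--351, 1986.

\bibitem{MRR04} P.~Martin, P.~Rouchon and J.~Rudolph. Invariant tracking. \emph{ESAIM Control Optim. Calc. Var.}, 10:1--13, 2004.

\bibitem{Nag66} T.~Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. \emph{J. Math. Soc. Japan}, 18:398--404, 1966.

\bibitem{NM98} M.~J. van Nieuwstadt and R.~M. Murray. Real-time trajectory generation for differentially flat systems. \emph{Int. J. Robust Nonlinear Control}, 8:995--1020, 1998.

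\bibitem{RT02} W.~Respondek and I.~A. Tall. Nonlinearizable single-input control systems do not admit stationary symmetries. \emph{Systems Control Lett.}, 46:1--16, 2002.

\bibitem{SS07} K.~Schlacher and M.~Sch\"oberl. Construction of flat outputs by reduction and elimination. In \emph{Proc. 7th IFAC Symposium on Nonlinear Control Systems}, 2007.

\bibitem{Sil66} L.~M. Silverman. Transformation of time-variable systems to canonical (phase-variable) form. \emph{IEEE Trans. Automat. Control}, 11:300--303, 1966.

\bibitem{TWR25} N.~Tietze, K.~Wulff and J.~Reger. High-gain model-following control for trajectory tracking. arXiv:2506.13463, 2025.

\bibitem{WLG26} J.~Welde, R.~Link and P.~van Goor. A weak notion of symmetry for control systems. arXiv:2609.34173, 2026.

\bibitem{YWM20} B.~Yi, R.~Wang and I.~R. Manchester. On necessary conditions of tracking control for nonlinear systems via contraction analysis. arXiv:2009.08662, 2020.

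\end{thebibliography}

\end{document}
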